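\documentclass{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Line Traveling Salesman Problem with Collaboration:\\ A Dichotomy for Time Windows at Fixed Rational Client Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A server of unit speed must meet $n$ clients on a line within their time windows. The clients help by moving at speed at most $v$, and processing times are zero. Deciding feasibility is known to be strongly NP-hard for $v=0$ and polynomial for $v\ge 1$.

We classify this problem for every fixed rational $v\in(0,1)$. Its complexity depends on whether $(1+v)/(1-v)$ is an integer. If it is, that is, for $v=\frac13,\frac12,\frac35,\frac23,\dots$, then instances with integer data of absolute value at most $T$ can be decided in $n\,T^{O(\log T)}$ time. The problem remains NP-complete, and under the Exponential Time Hypothesis the exponent cannot be improved to $o(\log T)$. For every other rational $v\in(0,1)$ the problem is strongly NP-complete. At all of these speeds, $n\,(T/\varepsilon)^{O(\log(T/\varepsilon))}$ time suffices to certify infeasibility or to find a schedule that misses no deadline by more than $\varepsilon\le1$.
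\end{abstract}

\section{Introduction and problem statement}

When one robot collects items from other robots in a warehouse aisle, the suppliers can shorten its tour by driving towards it. Golak, Fliedner and S\"orensen~\cite{golak} model this as the \emph{Line Traveling Salesman Problem with collaboration (CLTSP)}. They show that time windows are easy to handle if service is instantaneous and the clients are at least as fast as the server. For slower clients they transfer hardness from the problem without collaboration, by making the speed so small that the clients barely move.

In a given system, however, the ratio of the speeds is a constant, and it does not shrink as orders accumulate. We therefore ask \emph{which fixed speeds make time windows strongly NP-hard}. One might expect the answer to be all speeds below some threshold. We find that it depends on an arithmetic property of the speed.

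An instance consists of a set $A$ of $n$ \emph{clients}. Client $a$ appears at position $s(a)$ at its \emph{release date} $r(a)\ge0$. From then on it may move at speed at most $v$, and it must be met by its \emph{deadline} $d(a)\ge r(a)$. Processing times are zero throughout the paper. A \emph{trajectory} of the \emph{server} is a $1$-Lipschitz function $x\colon\mathbb R_+\to\mathbb R$ with $x(0)=0$. It \emph{serves} $a$ if
\[
|x(t)-s(a)|\le v\,(t-r(a))\qquad\text{for some } t\in[r(a),d(a)].
\]
The \emph{feasibility problem} asks whether some trajectory serves all clients. The \emph{makespan problem}, which is the decision version of the CLTSP, asks whether the server can do so and be back at the origin by a given time $C$. All input numbers, including $C$, are integers, and $T\ge2$ bounds their absolute values. We take all deadlines to be finite: a client without a deadline can be dropped in the first problem and given the deadline $C$ in the second. Both problems are in NP, since they become linear programs once the order of the clients is fixed.

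The speed $v\in(0,1)$ is a fixed rational number and is not part of the input. We write
\[
\lambda=\frac{1+v}{1-v}=\frac{\alpha}{\beta}
\]
with coprime integers $\alpha>\beta\ge1$, and we distinguish two cases:
\begin{itemize}
\item[(S1)] \emph{Integral ratio.} We have $\beta=1$, i.e., $v\in\{\frac13,\frac12,\frac35,\frac23,\frac57,\dots\}$.
\item[(S2)] \emph{Fractional ratio.} We have $\beta\ge2$.
\end{itemize}

\paragraph{Previous work:}
For immobile clients, the makespan can be minimized in quadratic time if there are only release dates~\cite{psaraftis} or only deadlines~\cite{tsitsiklis}. With both, Tsitsiklis~\cite{tsitsiklis} showed that feasibility is strongly NP-hard. Targets that follow prescribed trajectories on a line and have no deadlines are treated in~\cite{helvig,hassoun}, and collaborating clients in the plane in~\cite{gambella}.

The closest work is~\cite{golak}. For zero processing times it gives an $O(n\log n)$ algorithm for time windows with $v\ge1$, and an $O(n^2)$ algorithm for deadlines alone with $v<1$. Its hardness argument for time windows and slow clients needs a speed that tends to zero as the instance grows, and the authors leave the effect of larger speeds open. We know of no earlier hardness result or subexponential algorithm for this problem at any fixed $v\in(0,1)$.

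Several of our tools come from other areas. Searching through the runs of a machine with several stacks by means of tree decompositions goes back to Madhusudan and Parlato~\cite{mp}; see~\cite{akshay} for timed systems. Integral factors are known to be special for discounted sums. Boker and Henzinger~\cite{bh} showed that they are exactly the rational factors for which discounted-sum automata can always be determinized, and the same condition appears for multiple objectives in~\cite{cfw}. Our Lemma~\ref{lem:digits} uses the division algorithm of rational base number systems~\cite{afs}, and our encoding of cliques is the usual one for grid tiling~\cite{marx,cygan}.

\paragraph{Our Contribution:}
Table~\ref{tab:results} lists the results. For an integral ratio, we solve both problems in $n\,T^{O(\log T)}$ time. They are therefore not strongly NP-hard, unless all of NP can be solved in quasi-polynomial time. They are still NP-complete, and the Exponential Time Hypothesis (ETH) rules out an exponent of $o(\log T)$, and in particular a pseudo-polynomial algorithm. For a fractional ratio, both problems are strongly NP-complete. Faster clients can thus make the problem harder: $v=1/2$ falls under (S1), while $v=0.51$ falls under (S2). For either kind of ratio, the feasibility problem can be solved up to a lateness of $\varepsilon$ in time quasi-polynomial in $T/\varepsilon$ (Theorem~\ref{thm:slack}).

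\begin{table}[t]
\centering\small
\caption{The feasibility problem with time windows and zero processing times at a fixed rational speed. The two middle rows are new and also hold for the makespan problem.}\label{tab:results}
\begin{tabular}{lll}
\toprule
Speed & Algorithm & Hardness\\
\midrule
$v=0$ & & strongly NP-hard \cite{tsitsiklis}\\[2pt]
$0<v<1$, $\lambda\notin\mathbb Z$ & & strongly NP-complete (Thm.~\ref{thm:strong})\\[2pt]
$0<v<1$, $\lambda\in\mathbb Z$ & $n\,T^{O(\log T)}$ (Thm.~\ref{thm:exact}) & NP-complete; no $n^{O(1)}T^{o(\log T)}$ under ETH (Thm.~\ref{thm:eth})\\[2pt]
$v\ge1$ & $O(n\log n)$ \cite{golak} & \\
\bottomrule
\end{tabular}
\end{table}

Two effects explain the dichotomy. First, the waiting clients on the two sides of the server behave like two stacks, and a move that pushes one unit onto one stack pops $\lambda$ units from the other. This forces logarithmic treewidth. Second, a turn at an approaching client divides the delay of the server by $\lambda$. If $\lambda$ is an integer, the resulting fractions can be rounded away. Otherwise they can store long strings, and we use them to encode a clique.

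\medskip\noindent
Section~\ref{sec:structure} proves the rounding and treewidth lemmas. Section~\ref{sec:alg} turns them into algorithms, and Section~\ref{sec:hard} contains the lower bounds.

\paragraph{Basic Notations.}
Constants hidden in $O(\cdot)$ may depend on $v$. We describe a point $(t,x)$ of the time-space plane by $U=(t+x)/2$ and $W=(t-x)/2$, so that $t=U+W$. Trajectories are exactly the curves from $(0,0)$ along which $U$ and $W$ are non-decreasing. We also use
\[
P=\lambda U-W=\frac{vt+x}{1-v},\qquad M=\lambda W-U=\frac{vt-x}{1-v},
\]
and write $P(t)$ and $M(t)$ for their values along a trajectory. Note that
\begin{equation}\label{eq:id}
P+M=(\lambda-1)t,\qquad (\lambda+1)W=\lambda t-P=t+M.
\end{equation}
The point $(r(a),s(a))$ is the \emph{apex} of client $a$, and $U_a,W_a,P_a,M_a$ denote the values there. A trajectory serves $a$ if and only if it meets the \emph{triangle} $\{P\ge P_a,\ M\ge M_a,\ t\le d(a)\}$. With the \emph{size} $\sigma_a=(d(a)-r(a))\lambda/(\lambda+1)$, the vertices of this triangle are
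\begin{equation}\label{eq:tri}
(U_a,W_a),\qquad (U_a+\sigma_a,\ W_a+\sigma_a/\lambda),\qquad (U_a+\sigma_a/\lambda,\ W_a+\sigma_a).
\end{equation}

\section{Structural properties of trajectories}\label{sec:structure}

We first separate the two sides of a triangle. We then move trajectories onto a lattice and bound the treewidth of a graph associated with a lattice trajectory.

\begin{lemma}\label{lem:split}
A trajectory serves $a$ if and only if $P(t)\ge P_a$ for some $t\in[r(a),d(a)]$ and $M(t')\ge M_a$ for some $t'\in[r(a),d(a)]$.
\end{lemma}
\begin{proof}
Necessity is clear. By~\eqref{eq:id} we have $P+M\ge P_a+M_a$ throughout the window. The closed sets of times with $P\ge P_a$ and with $M\ge M_a$ therefore cover the window. If both are non-empty, they intersect, because the window is connected.
\end{proof}

A \emph{walk} is a trajectory made of unit \emph{steps}, each of which increases either $U$ or $W$ by one. Any finite chain of non-negative integer points $(U,W)$, in the coordinatewise order, lies on a walk.

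\begin{lemma}\label{lem:round}
If $\lambda$ and all $U_a,W_a,\sigma_a$ are integers and the instance is feasible, then some walk serves all clients.
\end{lemma}
\begin{proof}
For every client $a$, choose a point $(U,W)$ of a feasible trajectory in the triangle of $a$, and replace it by $z_a=(\lceil U\rceil,\lceil W\rceil)$. Rounding preserves the coordinatewise order, so some walk passes through all points $z_a$.

We have $W\le\lambda U-P_a\le\lambda\lceil U\rceil-P_a$. The last number is an integer, so it also bounds $\lceil W\rceil$. Hence $P\ge P_a$ at $z_a$, and symmetrically $M\ge M_a$. If the time of $z_a$ is at most $d(a)$, then $a$ is served. Otherwise, let $z'$ be the point of the walk at time $d(a)$. By integrality, $z'\le z_a\le(U_a+\sigma_a,W_a+\sigma_a)$. The points of time $d(a)$ that satisfy this bound form the segment between the last two vertices in~\eqref{eq:tri}. Thus $z'$ lies in the triangle.
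\end{proof}

\begin{lemma}\label{lem:approx}
Let $q=\lceil1/(\lambda-1)\rceil$. If the instance is feasible, then some walk serves all clients once every deadline is increased by $2q+2$.
\end{lemma}
\begin{proof}
Proceed as before with $z_a=(\lceil U\rceil+q,\lceil W\rceil+q)$. Each of $P$ and $M$ changes by at least $(\lambda-1)q-1\ge0$, and the time grows by at most $2q+2$.
\end{proof}

Now consider the first $H$ steps of a walk, where step $t$ leads from time $t-1$ to time $t$. We call the multiples of $1/\beta$ \emph{levels}. At integer times, $P$ and $M$ are levels. Each step raises one of these two functions by $\lambda$ and lowers the other by $1$.

If step $t$ raises $F\in\{P,M\}$, there are exactly $\alpha$ levels $h$ with $F(t-1)<h\le F(t)$. For each of them, let the \emph{pointer} $\pi(t,h)$ be the least integer $i\ge0$ such that $F(i),\dots,F(t-1)$ are all below $h$. If $i=\pi(t,h)$ is positive, then $F(i-1)\ge h>F(i)$. The \emph{pointer graph} has the vertices $0,\dots,H$ and all edges $\{t-1,t\}$ and $\{\pi(t,h),t\}$.

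\begin{lemma}\label{lem:tw}
The pointer graph has treewidth at most $3\log_\lambda H+4$.
\end{lemma}
\begin{proof}
We first show that the graph is planar. Place the vertices in order on a line, and draw the pointers of $P$ above it and those of $M$ below it. Suppose that two pointers $i=\pi(t,h)$ and $i'=\pi(t',h')$ of the same function $F$ satisfy $i<i'<t<t'$. Since $i\le i'-1<t$, we have $h'\le F(i'-1)<h$. Since $i'\le t<t'$, we have $h\le F(t)<h'$. This is a contradiction, so no two edges cross.

Next we bound the distance from a step $t$ to vertex $0$. Every step has $\alpha$ pointers. A step $i\ge1$ receives at most $\beta$ pointers: it lowers one function past $\beta$ levels, and for each of these levels only the first later step that regains it can point to $i$. Let $S_0=\{t\}$, and let $S_{l+1}$ be the set of vertices to which the steps in $S_l$ point. As long as vertex $0$ has not appeared, we have $\alpha|S_l|\le\beta|S_{l+1}|$, and so $\lambda^l\le|S_l|\le H$. Hence $t$ is within distance $\log_\lambda H+1$ of vertex $0$.

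By a theorem of Robertson and Seymour~\cite{rs}, a planar graph of radius at most $\varrho$ has treewidth at most $3\varrho+1$. The lemma follows.
\end{proof}

\section{Algorithms for the Line Traveling Salesman Problem with collaboration}\label{sec:alg}

In this section we decide whether some walk serves all clients. The pointer graph depends on the unknown walk, so the dynamic program builds the walk and a tree decomposition of its graph together.

By Lemma~\ref{lem:split}, each client imposes two \emph{requirements} $(F,h,[r,d])$ on a walk. Such a requirement says that $F(t)\ge h$ for some integer $t\in[r,d]$. Here $h$ is $P_a$ or $M_a$, rounded up to a level. Choose an even $H=O(T)$ such that $H\ge2T$ and $(\lambda-1)H/2$ is at least every required level. A walk can be changed after time $T$ so that it passes through $(H/2,H/2)$. We consider only such walks. At time $H$, both $P$ and $M$ are then at least every required level.

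A \emph{card} for step $t\in\{1,\dots,H\}$ consists of the following data.
\begin{enumerate}
\item Two non-negative integer points of times $t-1$ and $t$ that differ by one step, the second being $(H/2,H/2)$ if $t=H$. They determine the raised function $F$ and its $\alpha$ levels.
\item For each of these levels $h$, a \emph{guess} $i(h)\in\{0,\dots,t-1\}$ such that no requirement $(F,h,[r,d])$ has $[r,d]\subseteq[i(h),t-1]$.
\item A list of at most $\alpha+\beta+2$ other steps. It contains all positive guesses, and it contains $t-1$ and $t+1$ whenever these are steps.
\end{enumerate}
Cards for steps $i<t$ are \emph{compatible} if three conditions hold. Either each lists the other or neither does. If $i=t-1$, they agree on the point of time $t-1$. If $i$ is a guess $i(h)$ on the card of $t$, then the card of $i$ shows $F(i-1)\ge h$. In particular, two cards that do not list each other are compatible. A \emph{deck} is a choice of pairwise compatible cards, one for each step. Its \emph{graph} joins the steps that list each other. Let $w=\lfloor3\log_\lambda H\rfloor+4$.

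\begin{lemma}\label{lem:deck}
Every deck describes a walk that serves all clients. Conversely, if such a walk exists, then there is a deck whose graph has treewidth at most $w$.
\end{lemma}
\begin{proof}
Suppose that the walk of a deck violates $(F,h,[r,d])$. Let $t\le H$ be the first integer time after $d$ with $F(t)\ge h$. Then $F<h$ on $[r,t-1]$, and $h$ is one of the levels of step $t$. The guess $i=i(h)$ is $0$ or satisfies $F(i-1)\ge h$. In both cases $i\le r$, which contradicts the definition of a card.

For the converse, use the true pointers as guesses, and list the neighbors in the pointer graph other than vertex $0$. This is a deck, and Lemma~\ref{lem:tw} bounds its treewidth.
\end{proof}

A \emph{state} $(B,\mathbf c,V)$ consists of a set $B$ of at most $w+1$ steps, cards $\mathbf c$ for these steps, and a set $V$ of steps disjoint from $B$. The table initially contains $(\emptyset,\emptyset,\emptyset)$, and we close it under three rules.
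\begin{itemize}
\item \emph{Introduce.} If $|B|\le w$, add to $B$ a step outside $B\cup V$, with a card that is compatible with those in $\mathbf c$ and lists no step of $V$.
\item \emph{Forget.} Move a step from $B$ to $V$ and discard its card, provided that the card lists only steps of $B\cup V$.
\item \emph{Join.} From $(B,\mathbf c,V_1)$ and $(B,\mathbf c,V_2)$ with $V_1\cap V_2=\emptyset$, form $(B,\mathbf c,V_1\cup V_2)$.
\end{itemize}
We accept if $(\emptyset,\emptyset,\{1,\dots,H\})$ enters the table, and we call this procedure Algorithm~1.

\begin{theorem}\label{thm:walk}
For every fixed rational $v\in(0,1)$, Algorithm~1 finds a walk that serves all clients, or determines that there is none, in $n\,T^{O(\log T)}$ time.
\end{theorem}
\begin{proof}
Each rule preserves the following invariant: $\mathbf c$ extends to pairwise compatible cards on $B\cup V$ such that the cards on $V$ list only steps of $B\cup V$. Indeed, an introduced card and a card on $V$ do not list each other, and neither do a card on $V_1$ and a card on $V_2$.

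\medskip\noindent\emph{Time complexity.}
There are $H^{O(1)}$ cards, and they can be listed in $nH^{O(1)}$ time. Cards list the adjacent steps. By the invariant, $V$ is therefore a union of some of the at most $w+2$ intervals into which $B$ cuts $\{1,\dots,H\}$. The table thus has $H^{O(w)}$ states, and it can be closed in time polynomial in this bound.

\medskip\noindent\emph{Correctness.}
If the algorithm accepts, tracing back the rules yields a deck, and Lemma~\ref{lem:deck} yields the walk. Conversely, suppose that a walk exists. Take the deck of Lemma~\ref{lem:deck} and a nice tree decomposition of its graph, of width at most $w$ and with empty bags at the root and the leaves (see~\cite[Chapter~7]{cygan}). For a node of the decomposition, let $B$ be its bag and $\mathbf c$ the cards of the deck on $B$, and let $V$ be the set of the other steps that occur below the node. Introduce, forget and join nodes satisfy the conditions of the corresponding rules. By induction all these states enter the table, including the accepting state at the root.
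\end{proof}

\begin{theorem}\label{thm:exact}
If $v\in(0,1)$ is fixed and $\lambda$ is an integer, then the feasibility problem and the makespan problem can be solved in $n\,T^{O(\log T)}$ time.
\end{theorem}
\begin{proof}
Multiply all data by $2(\lambda+1)$, so that all $U_a,W_a,\sigma_a$ are integers. Lemma~\ref{lem:round} and Theorem~\ref{thm:walk} then settle feasibility. For the makespan problem, reject if some release date exceeds $C$. Otherwise replace each $d(a)$ by $\min\{d(a),C\}$, add a client at the origin with window $[C,C]$, and test feasibility.
\end{proof}

\begin{theorem}\label{thm:slack}
For every fixed rational $v\in(0,1)$ there is an algorithm that, given $\varepsilon\in(0,1]$, runs in $n\,(T/\varepsilon)^{O(\log(T/\varepsilon))}$ time and either correctly reports that the instance is infeasible, or returns a trajectory that serves each client $a$ by time $d(a)+\varepsilon$.
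\end{theorem}
\begin{proof}
Multiply all data by $\lceil(2q+2)/\varepsilon\rceil$, add $2q+2$ to the deadlines, and run Algorithm~1. If it finds no walk, the instance is infeasible by Lemma~\ref{lem:approx}. Otherwise, scale the walk back.
\end{proof}

\section{Complexity lower bounds}\label{sec:hard}

All our lower bounds pass through one intermediate problem. Let $\Lambda=\lambda^2$ and $\Gamma=\lambda^8$. A \emph{discounted system} has variables $\xi_1,\dots,\xi_N\in\{0,\dots,K\}$ and $k$ inequalities
\begin{equation}\label{eq:system}
\sum_{i=1}^N\Gamma^{e_{ji}}\,\varphi_{ji}(\xi_i)\le0\qquad(j=1,\dots,k).
\end{equation}
The exponents are integers with $0\le e_{j1}<\dots<e_{jN}\le E$. The $\varphi_{ji}$ are arbitrary tables of integers of absolute value at most $\Phi$. We assume $K,E\ge1$ and $\Phi\ge2$. A variable may range over any non-empty set of at most $K+1$ values, since values can be repeated.

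\begin{theorem}\label{thm:realize}
Fix a rational $v\in(0,1)$. Given a discounted system, one can construct, in time polynomial in $k$, $E$, $K$ and $\log\Phi$, an instance with $T\le2^{O(k)}(EK\Phi)^{O(1)}$ that is feasible if and only if the system has a solution.
\end{theorem}

The server will sweep back and forth $O(k)$ times. Its delay during a leftward sweep evaluates one inequality, and its delay during a rightward sweep carries the variables to the next inequality. Section~\ref{sec:arrays} sets up the arithmetic, and Section~\ref{sec:geometry} the geometry.

\subsection{From discounted systems to arrays}\label{sec:arrays}

An \emph{array} has rows $0,\dots,k+1$ and columns $1,\dots,N$. For $0\le j\le k$ and each column $i$, it has an unknown $\xi_{j,i}\in\{0,\dots,K\}$, which is shared by rows $j$ and $j+1$.

Row $j$ is a sequence of \emph{teeth} $1,\dots,m_j$. For each column, in increasing order, it contains an \emph{out-tooth} followed immediately by an \emph{in-tooth}. Between consecutive columns there may be \emph{plain} teeth. In row $j$ and column $i$, the out-tooth costs $g_{ji}(\xi_{j,i})$ for a given non-decreasing table $g_{ji}$, and the in-tooth costs $f_{ji}(\xi_{j-1,i})$ for a given non-increasing table $f_{ji}$. Plain teeth, the in-teeth of row $0$ and the out-teeth of row $k+1$ cost nothing.

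Row $j$ also has real unknowns $Z_{j,0},\dots,Z_{j,m_j}$, each confined to a given closed interval. A \emph{solution} is a choice of all unknowns such that
\begin{equation}\label{eq:tooth}
\Lambda Z_{j,m}\ge Z_{j,m-1}+(\text{cost of tooth $m$ of row $j$})
\end{equation}
for all teeth. The array has \emph{magnitude} $Q$ if $Q\ge K$ is an integer and all table entries and interval endpoints are integers in $[-Q,Q]$.

\begin{lemma}\label{lem:array}
A discounted system can be turned in polynomial time into an array that has a solution if and only if the system has one. The array has rows $0,\dots,k+1$, $2N$ columns, at most $4E$ plain teeth between consecutive columns, and magnitude $O(K\Phi)$. Here the exponents are taken to be written in unary.
\end{lemma}
\begin{proof}
Columns $2i-1$ and $2i$ are meant to hold $\xi_i$ and $K-\xi_i$.

Rows $0$ and $k+1$ have no plain teeth, and in them $Z$ is fixed to $0$ before and after each such pair of columns. In row $0$, the two out-teeth of the pair cost $\Lambda^2\xi_{0,2i-1}$ and $\xi_{0,2i}-K$. In row $k+1$, the two in-teeth cost $-\Lambda^2\xi_{k,2i-1}$ and $K-\xi_{k,2i}$. Adding the four inequalities~\eqref{eq:tooth} of a pair with weights $1,\Lambda,\Lambda^2,\Lambda^3$ gives
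\begin{equation}\label{eq:rails}
\xi_{0,2i-1}+\xi_{0,2i}\le K\le\xi_{k,2i-1}+\xi_{k,2i}.
\end{equation}

For the rows $1\le j\le k$, let $G=\Phi/(\Lambda^2-1)$ and $J=(\Lambda^2+1)G+2\Phi$. Put $\psi_{j,2i-1}=\varphi_{ji}$ and $\psi_{j,2i}=0$. In column $i$ we use the tables
\[
g_{ji}(\xi)=\Lambda J\xi+\psi_{ji}(\xi),\qquad f_{ji}(\xi)=-J\xi,
\]
which are monotone as required. Between columns $2i$ and $2i+1$ we insert $4(e_{j,i+1}-e_{ji}-1)$ plain teeth. Directly before and after each column, $Z$ is confined to $[-G,G]$. In addition, $Z_{j,0}=0$ and $Z_{j,m_j}\le0$. In all rows, the intervals not yet specified are $[-Q_0,Q_0]$, where $Q_0$ is the largest absolute cost divided by $\Lambda-1$. Multiplying all costs and intervals by a constant that depends only on $v$ makes them integral and does not affect solvability.

Consider a solution of the array. In a row $1\le j\le k$, the values $Z$ before and $Z'$ after column $i$ satisfy
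\begin{equation}\label{eq:column}
\Lambda^2Z'\ge Z+\Lambda J(\xi_{j,i}-\xi_{j-1,i})+\psi_{ji}(\xi_{j,i}).
\end{equation}
Since $|Z|,|Z'|\le G$, the choice of $J$ forces $\xi_{j,i}\le\xi_{j-1,i}$. By~\eqref{eq:rails}, all these inequalities are equalities. Let $\xi_i$ be the common value in column $2i-1$. Now add up~\eqref{eq:tooth} along row $j$ with weights $\Lambda^{m-1}$. The terms with $J$ cancel, and the out-tooth of column $2i-1$ has $m-1=4(e_{ji}-e_{j1})$. Hence
\[
0\ge\Lambda^{m_j}Z_{j,m_j}\ge\sum_i\Gamma^{e_{ji}-e_{j1}}\varphi_{ji}(\xi_i),
\]
which is~\eqref{eq:system}.

Conversely, take a solution of the system and fill the columns as intended. Define $Z$ by equality in~\eqref{eq:tooth}, starting each row from $0$. Then $|Z|\le Q_0$ throughout. In rows $0$ and $k+1$, the value returns to $0$ after each pair. In the other rows, equality in~\eqref{eq:column} preserves $|Z|\le G$, and so do the plain teeth. The last value of such a row is at most $0$ by~\eqref{eq:system}.
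\end{proof}

\subsection{From arrays to clients}\label{sec:geometry}

For $F\in\{P,M\}$, the \emph{$F$-client of height $h$ with window $[t_1,t_2]$} is the client with $r(a)=t_1$, $d(a)=t_2$ and $F_a=h$. If it is served, then $F\ge h$ at some time in the window. Conversely, by~\eqref{eq:id}, it is served whenever $F=h$ at some time in the window.

\begin{lemma}\label{lem:geometry}
Consider an array with rows $0,\dots,k+1$, $N$ columns, magnitude $Q$, and at most $E'$ plain teeth between consecutive columns. Let $R=4N(E'+1)$. In time polynomial in $k$, $R$, $K$ and $\log Q$, one can construct an instance with $T\le2^{O(k)}R^2Q$ that is feasible if and only if the array has a solution.
\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.55]
\draw[->] (6,0)--(7.5,0) node[right]{$U$};
\draw[->] (6,0)--(6,1.5) node[above]{$W$};
\draw[thick] (0,0)--(0,6)--(4,6)--(4,8.67);
\draw[dashed] (0,1.5)--(3,6) node[pos=0.45,right]{\small $P$ constant};
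\draw[dashed] (1,6)--(4,8) node[pos=0.6,above left]{\small $M$ constant};
\fill (0,1.5) circle (3pt) node[left]{\small out-tooth of row $j$};
\fill (4,8) circle (3pt) node[right]{\small in-tooth of row $j+1$};
\filldraw[fill=white] (2,6) circle (3pt);
\node[left] at (0,6) {\small mirror $j$};
\end{tikzpicture}
\caption{Three passes of the zigzag for $N=1$. The white circle marks the gate whose offset represents $\xi_{j,1}$. Each link client has one side of its triangle close to a dashed line.}\label{fig:zigzag}
\end{figure}

\begin{proof}
We use the three scales
\[
S=40Q,\qquad \delta=(2k+3)(R+1)S+4Q,\qquad D=100\lceil\lambda\rceil R\delta.
\]

\noindent\emph{The zigzag.}
Starting at $(0,0)$, concatenate segments $0,\dots,2k+2$ in the $(U,W)$-plane, called \emph{passes}. Pass $p$ has length $\lambda^{2k+2-p}D$. Pass $2j$ runs in the $W$-direction and represents row $j$. Pass $2j+1$ runs in the $U$-direction and is called \emph{mirror $j$}; see Figure~\ref{fig:zigzag}. We describe a point of a pass by the fraction $\theta\in[0,1]$ of the pass that precedes it.

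The function $P$ falls along row $j$ and rises by the same amount along mirror $j$. The function $M$ falls along mirror $j$ and rises by the same amount along row $j+1$. These amounts are at least $D$. Hence the point $1-\theta$ of mirror $j$ has the same $P$ as the point $\theta$ of row $j$, and the same $M$ as the point $\theta$ of row $j+1$.

Mark both ends of each pass. On a mirror, mark all multiples of $1/N$. On a row, mark $(i-\frac34)/N$ for the out-tooth and $(i-\frac14)/N$ for the in-tooth of column $i$, and mark $(i-\frac14)/N+l/R$ for the $l$-th plain tooth after this column. The marks of a pass are distinct multiples of $1/R$.

\medskip\noindent\emph{The staircase.}
At each mark, insert a segment of length $S$ in the positive direction perpendicular to the pass, translating the rest of the curve. Where two passes meet, two such segments are inserted, one for each pass. The result is a staircase whose \emph{runs} $\nu=1,2,\dots$ alternate in direction. The inserted runs are \emph{short}. The others are \emph{long} and have length at least $D/R$. No two long runs are consecutive. \emph{Contracting} the short runs maps the staircase back onto the zigzag and changes each coordinate by at most $\delta-4Q$.

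Let $z_\nu$ be the value of the coordinate that is constant on run $\nu$. We give each run an interval $I_\nu\subseteq[-2Q,2Q]$ of permitted offsets from $z_\nu$.
\begin{itemize}
\item The long runs of row $j$ represent $Z_{j,0},\dots,Z_{j,m_j}$ and receive their intervals.
\item The short runs between them are the teeth and receive $[-2Q,2Q]$.
\item The long run of mirror $j$ that starts at the fraction $1-i/N$ represents $\xi_{j,i}$ and receives $[0,K]$.
\item All other runs receive $\{0\}$.
\end{itemize}
For a tooth $\nu$, let $t_\nu$ be the time of its midpoint, $\bar M_\nu$ the value of $M$ at its start, and $\bar P_\nu$ the value of $P$ at its end. We give every tooth two tables $f$ and $g$, setting those that the array does not specify to zero. Its cost is then $f+g$.

\medskip\noindent\emph{The clients.} There are three kinds.
\begin{itemize}
\item Each run $\nu$, with $I_\nu=[\ell,u]$, has a \emph{gate}. This is the client of size $u-\ell$ whose apex is the midpoint of the run, shifted by $\ell$ in the constant coordinate. By~\eqref{eq:tri}, this coordinate ranges exactly over $z_\nu+I_\nu$ on the triangle. The triangle is within $4Q$ of the midpoint in each coordinate.
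\item Each tooth $\nu$ has two \emph{local clients}. One is the $M$-client of height $\bar M_\nu+f(K)$ with window $[t_\nu-\frac{D}{4R},\,t_\nu-10Q]$. The other is the $P$-client of height $\bar P_\nu+g(0)/\lambda$ with window $[t_\nu+10Q,\,t_\nu+\frac{D}{4R}]$.
\item Each unknown $\xi_{j,i}$, represented by run $\mu$, has $2K$ \emph{link clients}. For the out-tooth $\nu$ in row $j$ and column $i$, and for $\kappa=1,\dots,K$, there is a $P$-client of height $h=\bar P_\nu+g(\kappa)/\lambda$. Its release date is $t_\nu+10Q$, and its deadline is the time of the point with $P=h$ and $W=z_\mu+\kappa-1$.

For the in-tooth $\nu$ in row $j+1$ and column $i$, and for $\kappa=0,\dots,K-1$, there is an $M$-client of height $h=\bar M_\nu+f(\kappa)$. Its deadline is $t_\nu-10Q$, and its release date is the time of the point with $M=h$ and $W=z_\mu+\kappa+1$.
\end{itemize}

We locate the link clients as follows. Moving a point by at most $\delta$ in each coordinate changes $P$ and $M$ by at most $2\lambda\delta$. The height $h$ of a link $P$-client is therefore within $3\lambda\delta$ of the value of $P$ at the mark of its tooth on the zigzag. It is then within $5\lambda\delta$ of the value at three quarters of run $\mu$. The same holds for a link $M$-client and the point at one quarter of run $\mu$. This implies:
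\begin{itemize}
\item[$(*)$] For each $\omega\in[0,K]$, the line $W=z_\mu+\omega$ meets the line $P=h$ (respectively $M=h$) at a point whose $U$-coordinate is within $6\lambda\delta$ of that at three quarters (respectively one quarter) of run $\mu$.
\end{itemize}
A quarter of run $\mu$ has length at least $100\lambda\delta$, so these points lie well inside the $U$-range of the run. In particular, the window of a link client contains that of the local client of the same tooth and the same function.

All data are rational, with a common denominator $2^{O(k)}$ and absolute values $2^{O(k)}D$. Clearing the denominator gives the stated bound on $T$. There are $O(kR+kNK)$ clients.

\medskip\noindent\emph{From a solution to a trajectory.}
Given a solution of the array, define an offset $\zeta_\nu\in I_\nu$ for each run. A long run takes the value of the unknown that it represents. A tooth takes $\zeta_\nu=(\zeta_{\nu-1}+f)/\lambda$, where tables without an argument are evaluated at the solution. All other runs take $0$. Replace each $z_\nu$ by $z_\nu+\zeta_\nu$. Every corner moves by at most $2Q$ in each coordinate, and the first run still starts at $(0,0)$. We thus obtain a trajectory, and it meets all gates.

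At the start of tooth $\nu$, this trajectory has $M=\bar M_\nu+f$. At the end of the tooth it has
\[
P=\bar P_\nu+\lambda\zeta_{\nu+1}-\zeta_\nu\ge\bar P_\nu+g/\lambda
\]
by~\eqref{eq:tooth}. The times of these two corners are within $4Q$ of $t_\nu-20Q$ and $t_\nu+20Q$, so they lie in the local windows. At the far ends of the local windows, the server is on the adjacent long runs, at least $\frac{D}{4R}-24Q\ge24\lambda\delta$ time units from the corners. There $M<\bar M_\nu-Q$ and $P<\bar P_\nu-Q$, respectively. By continuity and the monotonicity of the tables, the trajectory serves the local clients, the link $P$-clients with $\kappa\le\xi_{j,i}$, and the link $M$-clients with $\kappa\ge\xi_{j,i}$.

The remaining link clients are served on run $\mu$, where $W=z_\mu+\xi_{j,i}$. By $(*)$, this run crosses the lines $P=h$ and $M=h$, and by~\eqref{eq:id}, time increases with $W$ along both lines. For a $P$-client with $\kappa-1\ge\xi_{j,i}$, the crossing therefore occurs no later than the deadline. For an $M$-client with $\kappa+1\le\xi_{j,i}$, it occurs no earlier than the release date.

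\medskip\noindent\emph{From a trajectory to a solution.}
Given a trajectory that serves all clients, let $\gamma_\nu$ be a point at which it meets gate $\nu$. Write the relevant coordinate of $\gamma_\nu$ as $z_\nu+\zeta_\nu$, so that $\zeta_\nu\in I_\nu$. Consecutive midpoints differ by at least $20Q$ in both coordinates, so the points $\gamma_\nu$ are visited in order. Between two of them, the trajectory stays in the rectangle that they span. For a tooth $\nu$, this gives
\begin{align}
M&\le\bar M_\nu+\lambda\zeta_\nu-\zeta_{\nu-1}&&\text{between $\gamma_{\nu-1}$ and $\gamma_\nu$},\label{eq:Mbox}\\
P&\le\bar P_\nu+\lambda\zeta_{\nu+1}-\zeta_\nu&&\text{between $\gamma_\nu$ and $\gamma_{\nu+1}$}.\label{eq:Pbox}
\end{align}
Let each $Z_{j,m}$ be the offset of its run, and let $\xi_{j,i}=\lceil\zeta_\mu\rceil$ for the run $\mu$ that represents it. We claim that every tooth satisfies
\begin{equation}\label{eq:claim}
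\lambda\zeta_\nu-\zeta_{\nu-1}\ge f,\qquad \lambda\zeta_{\nu+1}-\zeta_\nu\ge g/\lambda.
\end{equation}
Adding $\lambda$ times the second inequality to the first gives~\eqref{eq:tooth}, so the claim completes the proof.

The local windows lie in the ranges of~\eqref{eq:Mbox} and~\eqref{eq:Pbox}. This proves~\eqref{eq:claim} for zero tables, for $f$ if its argument is $K$, and for $g$ if its argument is $0$.

For the other cases we need a coarse bound on the trajectory. Under contraction, two consecutive midpoints land on a common pass, because one of the two runs is short. The rectangle spanned by $\gamma_\nu$ and $\gamma_{\nu+1}$ is therefore within $\delta$, in each coordinate, of the segment of the zigzag between these two images.

Let $\nu$ be an out-tooth whose argument is $\kappa=\lceil\zeta_\mu\rceil\ge1$, and let $h$ be the height of its link client $\kappa$. Some point $y$ of the trajectory in the window of this client has $P\ge h$, and $y$ comes after $\gamma_\nu$. There are three cases.
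\begin{itemize}
\item Suppose that $y$ lies between $\gamma_{\nu+1}$ and $\gamma_\mu$. The midpoint of run $\nu+1$ is a fraction of at least $\frac1{2R}$ past the mark of the tooth. The midpoint of run $\mu$ is a fraction $\frac1{4N}\ge\frac1R$ before the point of the mirror that has the same $P$ as this mark. Between the two midpoints, $P$ on the zigzag is thus at least $\frac D{2R}\ge50\lambda\delta$ below its value at the mark. The coarse bound gives $P\le h-45\lambda\delta$ at $y$, a contradiction.
\item Suppose that $y$ comes after $\gamma_\mu$. Then $W\ge z_\mu+\zeta_\mu>z_\mu+\kappa-1$ at $y$. On the other hand, $(\lambda+1)W=\lambda t-P$ and the choice of the deadline give $W\le z_\mu+\kappa-1$, a contradiction.
\item Hence $y$ lies between $\gamma_\nu$ and $\gamma_{\nu+1}$, and~\eqref{eq:Pbox} gives the second inequality in~\eqref{eq:claim}.
\end{itemize}

Finally, let $\nu$ be an in-tooth whose argument is $\kappa=\lceil\zeta_\mu\rceil\le K-1$. Its link client $\kappa$, of height $h$, yields a point $y$ in its window with $M\ge h$, and $y$ comes before $\gamma_\nu$. The point $y$ cannot lie between $\gamma_\mu$ and $\gamma_{\nu-1}$, by the same estimate as above. Indeed, the midpoint of run $\mu$ is a fraction $\frac1{4N}$ past the point with the same $M$ as the mark, and the midpoint of run $\nu-1$ is at least $\frac1{2R}$ before the mark. Nor can $y$ come before $\gamma_\mu$. There $W\le z_\mu+\kappa$, while $(\lambda+1)W=t+M$ and the choice of the release date give $W\ge z_\mu+\kappa+1$. Hence~\eqref{eq:Mbox} applies and gives the first inequality in~\eqref{eq:claim}.
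\end{proof}

Since a discounted system has $N\le E+1$, Lemmas~\ref{lem:array} and~\ref{lem:geometry} together prove Theorem~\ref{thm:realize}.

\subsection{Hardness at a fixed speed}

We state the results for the feasibility problem. They carry over to the makespan problem by taking $C=2T$. The first result holds for both kinds of ratio and matches Theorem~\ref{thm:exact}.

\begin{theorem}\label{thm:eth}
For every fixed rational $v\in(0,1)$, the feasibility problem is NP-complete. Unless ETH fails, it cannot be solved in $(n+T)^{o(\log(n+T))}$ time.
\end{theorem}
\begin{proof}
We reduce from 1-in-3-SAT, which asks for an assignment that makes exactly one of the three literals of each clause true. Schaefer's reduction from 3-SAT~\cite{schaefer} has linear size. By the sparsification lemma~\cite{ipz}, ETH therefore excludes a $2^{o(m)}$ algorithm for formulas with at most $m$ variables and $m$ clauses.

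Divide the variables into $N$ groups, and let $\xi_i$ range over the assignments of group $i$. Divide the clauses into blocks, and number the clauses within each block by $c=0,1,\dots$. For block $j$, let $\chi_{ji}(\xi_i)$ be the sum, over its clauses $c$, of $4^c$ times the number of literals of $c$ that $\xi_i$ makes true. Subtract $\sum_c4^c$ from $\chi_{j1}$. Since expansions in base $4$ are unique, all clauses of the block have exactly one true literal if and only if $\sum_i\chi_{ji}(\xi_i)=0$. This equation is a pair of inequalities~\eqref{eq:system} with exponents $i$ and tables $\pm\alpha^{8(N-i)}\beta^{8i}\chi_{ji}$, because $\Gamma^i\alpha^{8(N-i)}\beta^{8i}=\alpha^{8N}$.

First take groups of one variable and a single block. Then $k=2$, $K=1$, $E\le m$ and $\log\Phi=O(m)$, so Theorem~\ref{thm:realize} is a polynomial reduction.

Next take $O(\sqrt m)$ groups and blocks, each of size $O(\sqrt m)$. Then $k,E=O(\sqrt m)$ and $K,\Phi=2^{O(\sqrt m)}$. In $2^{O(\sqrt m)}$ time we obtain an instance with $n+T=2^{O(\sqrt m)}$. An algorithm with the stated running time would decide the formula in $2^{o(m)}$ time.
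\end{proof}

\begin{corollary}
Assume ETH. If $v\in(0,1)$ is fixed and $\lambda$ is an integer, then the feasibility problem with unary input is neither solvable in polynomial time nor NP-hard.
\end{corollary}
\begin{proof}
The first part follows from Theorem~\ref{thm:eth}. If the problem were NP-hard, Theorem~\ref{thm:exact} would solve 3-SAT in quasi-polynomial time.
\end{proof}

For strong NP-hardness we use a constant number of inequalities with small tables. The next lemma is the only place where we need a fractional ratio. It shows that \emph{non-negative} powers of $\Gamma$, with bounded coefficients, approximate every number in $[0,1]$ with exponential precision. Write $\Gamma=\alpha_1/\beta_1$ with $\alpha_1=\alpha^8$ and $\beta_1=\beta^8$.

\begin{lemma}\label{lem:digits}
If $\lambda$ is not an integer, then for every $y\in[0,1]$ and every integer $L\ge0$ there are integers $c_0,\dots,c_L$ with $|c_l|\le\alpha_1^2$ and $\bigl|y-\sum_{l=0}^Lc_l\Gamma^l\bigr|\le2^{-L}$.
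\end{lemma}
\begin{proof}
Let $y_0=\lfloor\beta_1^Ly\rfloor/\beta_1^L$. Since $\beta_1\ge2$, we have $|y-y_0|\le2^{-L}$. Suppose that $l<L$, that $\beta_1^{L-l}y_l$ is an integer, and that $|y_l|\le\alpha_1^2$. As $\alpha_1$ and $\beta_1$ are coprime, there is a $c_l\in\{0,\dots,\alpha_1-1\}$ such that $\alpha_1$ divides $\beta_1^{L-l}(y_l-c_l)$. Put $y_{l+1}=(y_l-c_l)/\Gamma$. Then $\beta_1^{L-l-1}y_{l+1}$ is an integer, and $|y_{l+1}|\le(\alpha_1+1)\beta_1\le\alpha_1^2$. In the end $c_L=y_L$ is an integer, and $y_0=\sum_lc_l\Gamma^l$.
\end{proof}

\begin{theorem}\label{thm:strong}
If $v\in(0,1)$ is a fixed rational number and $\lambda$ is not an integer, then the feasibility problem is strongly NP-complete.
\end{theorem}
\begin{proof}
We reduce from Clique. Let a graph with vertices $1,\dots,n_0$ and at least one edge be given, together with a clique size $2\le b\le n_0$. Introduce $b^2$ \emph{cell} variables $(u_{ij},w_{ij})$, ordered lexicographically by $(i,j)$. A diagonal cell ranges over the pairs of equal vertices, and any other cell over the ordered pairs of adjacent vertices. A clique of size $b$ exists if and only if the cells can be chosen such that
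\[
u_{ij}=u_{i,j+1}\quad(j<b)\qquad\text{and}\qquad w_{ij}=w_{i+1,j}\quad(i<b).
\]
Each of these two families consists of $m=b(b-1)$ equations $y_l=y'_l$. Here $y_1,\dots,y_m$ are entries of distinct cells in increasing order, and so are $y'_1,\dots,y'_m$.

Let $\eta>b^2$ be the least integer for which $\rho=\Gamma^\eta$ is at least $2n_0+1$. Let $L$ be the least integer with $2^L\ge\rho^{m+1}$. Both $\eta$ and $L$ are polynomial in $n_0$. For each family, introduce integer digits $c_0,\dots,c_L\in[-\alpha_1^2,\alpha_1^2]$, put
\[
X=\sum_{l=1}^m\rho^ly_l,\qquad X'=\sum_{l=1}^m\rho^ly'_l,\qquad Y=\rho^{m+1}\sum_{l=0}^Lc_l\Gamma^l,
\]
and impose the four inequalities
\begin{equation}\label{eq:four}
\pm(X-Y)-1\le0,\qquad\pm(X'-Y)-1\le0.
\end{equation}

If all equations of the family hold, then $X=X'\in[0,\rho^{m+1}]$. Lemma~\ref{lem:digits}, applied to $X/\rho^{m+1}$, provides digits that satisfy~\eqref{eq:four}. If instead $l$ is the largest index with $y_l\ne y'_l$, then
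\[
|X-X'|\ge\rho^l\Bigl(1-\frac{n_0}{\rho-1}\Bigr)\ge\frac\rho2>2,
\]
and no digits satisfy~\eqref{eq:four}. The eight inequalities therefore have a solution if and only if the clique exists.

It remains to write them in the form~\eqref{eq:system}. The variables are, in this order, a dummy variable, the cells, and $L+1$ digit variables. Digit variable $l$ holds the digits $c_l$ of both families. In an inequality that involves $X$, the dummy variable has exponent $0$ and the constant table $-1$. The cell of $y_l$ has exponent $\eta l$, and digit variable $l$ has exponent $\eta(m+1)+l$. The other cells receive zero tables and increasing exponents in the gaps, which is possible because $\eta>b^2$. The inequalities that involve $X'$ are treated in the same way.

This system has $k=8$, and $E$, $K$ and $\Phi$ are polynomial in $n_0$. Theorem~\ref{thm:realize} turns it, in polynomial time, into an equivalent instance in which $T$ is polynomial in $n_0$.
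\end{proof}

\section{Conclusion}

We have classified the feasibility and makespan problems with time windows and zero processing times for every fixed rational speed $v\in(0,1)$. They are always NP-complete. They can be solved in time quasi-polynomial in the unary input size if $(1+v)/(1-v)$ is an integer, and they are strongly NP-complete otherwise. By Theorem~\ref{thm:slack}, the difference for the feasibility problem lies in exact punctuality: once an inverse polynomial lateness is tolerated, quasi-polynomial time suffices at each of these speeds.

Some questions remain open for integral ratios. Theorem~\ref{thm:exact} compares the optimal makespan with an integer bound, and we do not know whether its exact rational value can be computed within the same time. Our lower bounds concern feasibility and so also apply to the repairman objective of~\cite{golak}, but our algorithm does not minimize the sum of completion times. It would also be interesting to classify systems in which the clients have two or more different fixed speeds.

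\begin{thebibliography}{99}\small
\bibitem{afs} S.~Akiyama, C.~Frougny and J.~Sakarovitch. Powers of rationals modulo 1 and rational base number systems. \emph{Israel Journal of Mathematics} 168, 2008.
\bibitem{akshay} S.~Akshay, P.~Gastin and S.~N.~Krishna. Analyzing timed systems using tree automata. arXiv:1604.08443, 2016.
\bibitem{bh} U.~Boker and T.~A.~Henzinger. Exact and approximate determinization of discounted-sum automata. \emph{Logical Methods in Computer Science} 10(1), 2014.
\bibitem{cfw} K.~Chatterjee, V.~Forejt and D.~Wojtczak. Multi-objective discounted reward verification in graphs and MDPs. In \emph{LPAR}, 2013.
\bibitem{cygan} M.~Cygan, F.~V.~Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{gambella} C.~Gambella, J.~Naoum-Sawaya and B.~Ghaddar. The vehicle routing problem with floating targets: Formulation and solution approaches. \emph{INFORMS Journal on Computing} 30(3), 2018.
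\bibitem{golak} J.~Golak, M.~Fliedner and F.~S\"orensen. The line traveling salesman and repairman problem with collaboration. arXiv:2506.04127, 2025.
\bibitem{hassoun} M.~Hassoun, S.~Shoval, E.~Simchon and L.~Yedidsion. The single line moving target traveling salesman problem with release times. \emph{Annals of Operations Research} 289(2), 2020.
\bibitem{helvig} C.~S.~Helvig, G.~Robins and A.~Zelikovsky. The moving-target traveling salesman problem. \emph{Journal of Algorithms} 49(1), 2003.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63(4), 2001.
\bibitem{mp} P.~Madhusudan and G.~Parlato. The tree width of auxiliary storage. In \emph{POPL}, 2011.
\bibitem{marx} D.~Marx. On the optimality of planar and geometric approximation schemes. In \emph{FOCS}, 2007.
\bibitem{psaraftis} H.~N.~Psaraftis, M.~M.~Solomon, T.~L.~Magnanti and T.-U.~Kim. Routing and scheduling on a shoreline with release times. \emph{Management Science} 36(2), 1990.
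\bibitem{rs} N.~Robertson and P.~D.~Seymour. Graph minors. III. Planar tree-width. \emph{Journal of Combinatorial Theory, Series B} 36(1), 1984.
\bibitem{schaefer} T.~J.~Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.
\bibitem{tsitsiklis} J.~N.~Tsitsiklis. Special cases of traveling salesman and repairman problems with time windows. \emph{Networks} 22(3), 1992.
\end{thebibliography}

\end{document}
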